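# Optimal Constructive Approximation by Superposition of Radial Sigmoidal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli and Spigler approximated Hölder continuous functions of two variables by sums of radial sigmoidal functions, each containing a discontinuous sign switch. We remove the switches and obtain the uniform error $\mathcal O(n^{-s/d})$ with $n$ terms, in $d$ variables, for every smoothness $0<s<d$. If thresholds are allowed, this holds for every bounded sigmoidal function. Without thresholds, it holds for every monotone one whose radial kernel is integrable and nonzero, with no continuity assumption. For profiles with $\kappa$ derivatives, in a suitable sense, the range becomes $s<\kappa d$. The exponent and the saturation point $\kappa d$ are sharp. Adaptive approximation in Besov spaces and simultaneous approximation of derivatives from grid values are also obtained.

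**Key Words**: Sigmoidal functions, radial basis functions, uniform approximation, nonlinear approximation, saturation.

**AMS Subject Classifications**: 41A25, 41A30, 41A46, 41A63

## 1 Introduction

This paper concerns the order of approximation by radial sigmoidal functions on $Q:=[0,1]^d$, $d\ge2$. Its point of departure is the multivariate theorem of D. Costarelli and R. Spigler [2, Theorems 5.1 and 5.2]. For any bounded sigmoidal $\sigma$, they approximate a bivariate Hölder function of order $\alpha\le1$ uniformly within $\mathcal O(N^{-\alpha})$, using $\mathcal O(N^2)$ terms $\sigma(w\chi_{ij}(x)|x-t_{ij}|)$. The factor $\chi_{ij}$ equals $1$ on a half-strip and $-1$ elsewhere, so their terms are not radial functions. We work with the radial sums

$$\sum_{i=1}^n c_i\,\sigma\big(w(r_i-|x-t_i|)\big),\qquad w,r_i>0,\tag{1.1}$$

$$\sum_{i=1}^n c_i\,\sigma\big(-w_i|x-t_i|\big),\qquad w_i>0,\tag{1.2}$$

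where $c_i\in\mathbb R$ and $t_i\in\mathbb R^d$. The switch is replaced by a threshold in (1.1) and by an individual scale in (1.2), which is the usual radial basis function network.

The main result, Theorem 4.1, gives for $f$ of Hölder smoothness $s$ a sum $G$ with $n$ terms such that

$$\sup_{x\in Q}|f(x)-G(x)|\le Cn^{-s/d},\qquad 0<s<d.\tag{1.3}$$

For (1.1), $\sigma$ is any bounded sigmoidal function. For (1.2), the kernel $\sigma(-|x|)$ may be any nonzero, bounded, integrable, radially nonincreasing function. Thus a discontinuous kernel already gives every order $n^{-1+\varepsilon}$, and an order better than $n^{-1}$ is impossible in general. The estimate also holds in $L^p$, and on Besov spaces up to the critical embedding line. On that line we prove matching lower bounds, including one in the uniform norm.

For general integrable kernels, density goes back to Park and Sandberg [16]. Quantitative results for general kernels [15], and for twice differentiable sigmoidal functions with spherical arguments [5], give orders no better than $n^{-1/2}$. The order $n^{-s/d}$ on Besov spaces is known for sufficiently smooth, rapidly decaying kernels (Kyriazis and Petrushev [9]), for Gaussians (Hangelbroek and Ron [8]) and for other regular families [7]. DeVore and Ron [3] obtained it for fundamental solutions of elliptic operators, with $s$ limited by the order of the operator. For ridge networks, this order is known for smooth activations [6, 14], and for the unit step when $s\le(d+1)/2$ [12]. Ridge networks cannot give the whole of Theorem 4.1; see Remark 6.1. We know of no published uniform estimate covering (1.3) for arbitrary monotone integrable kernels, or reaching the saturation point $\kappa d$ for the kernels considered here.

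We borrow from [3, 8] the strategy of distributing the available terms over a wavelet expansion, and from [8] the deconvolution on a truncated lattice. The new part is the approximation of a single wavelet. We smooth the kernel by averaging over its width, so that the resulting quadrature problem is one-dimensional. This leaves a singularity at the center, which may have an arbitrarily poor modulus of continuity and matters in the uniform norm. It is removed by a Cantor-like placement of the centers and a self-improving construction.

Section 2 collects notation and two lemmas. The single wavelet is treated in Section 3 and the main theorem in Section 4. Section 5 gives linear formulas based on grid values, Section 6 gives lower bounds, and Section 7 discusses particular sigmoidal functions and what remains open.

## 2 Notation and preliminary results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(Q)$. For $p=\infty$ the supremum is taken over all points of $Q$. Constants $C,c>0$ may depend on $\sigma$, $d$ and the fixed exponents, but not on $f$ or $n$. The spectrum of a function is the support of its Fourier transform.

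**Definition 2.1.** A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The sets of sums (1.1) and (1.2) are denoted by $T_n(\sigma)$ and $R_n(\sigma)$, respectively. Measurability of $\sigma$ is assumed when $p<\infty$.

**Definition 2.2.** Let $\sigma$ be bounded and sigmoidal, and suppose that $\varphi(t):=\sigma(-t)$, $t\ge0$, does not vanish almost everywhere. We write $\sigma\in\Sigma_1$ if $\varphi$ has bounded variation and satisfies one of the following conditions:

- (T1) $\sum_{i\ge0}2^{id}\operatorname{Var}(\varphi;[2^i,2^{i+1}])<\infty$;
- (T2) $\varphi$ is $C^{d+2}$ on a half-line, and $\varphi^{(j)}(t)=\mathcal O(t^{-j})$ as $t\to\infty$ for $j\le d+2$.

For an integer $\kappa\ge2$, we write $\sigma\in\Sigma_\kappa$ if $\varphi$ is continuous, its $\kappa$th distributional derivative on $(0,\infty)$ is a locally finite measure, and $\varphi$ is $C^\infty$ on some intervals $[0,\delta]$ and $[T,\infty)$, with $\varphi^{(j)}(t)=\mathcal O(t^{-j})$ as $t\to\infty$ for all $j$.

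Fix a smooth real radial function $\Gamma$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $P_j$ be the Fourier multiplier $\Gamma(2^{-j}\xi)$, and put $\Delta_j:=P_j-P_{j-1}$. For $0<q,r\le\infty$, the Besov quasi-norm on $\mathbb R^d$ is

$$\|P_0F\|_{L^q}+\big\|\big(2^{js}\|\Delta_jF\|_{L^q}\big)_{j\ge1}\big\|_{\ell^r},$$

and $B^s_{q,r}$ denotes the space of restrictions to $Q$. The space $\mathcal C^s:=B^s_{\infty,\infty}$ contains the Hölder class of order $s$, and $B^s_{q,\infty}$ contains $W^{s,q}$. We use the following standard facts [18, 19].

- (B1) Each $f\in B^s_{q,r}$ has an extension $F$, supported in a fixed ball, with $\|F\|_{B^s_{\tau,r}(\mathbb R^d)}\le C_\tau\|f\|_{B^s_{q,r}}$ for all $0<\tau\le q$. On $\mathcal C^s$ the extension can be chosen linear.
- (B2) If $F$ has spectrum in $|\xi|\le2^{j+1}$, then $\|(F(2^{-j}k))_{k\in\mathbb Z^d}\|_{\ell^\tau}\le C2^{jd/\tau}\|F\|_{L^\tau}$.
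- (B3) For an integer $\ell>s$, the norm of $\mathcal C^s$ is equivalent to $\|f\|_\infty+\sup_t t^{-s}\omega_\ell(f,t)$, where $\omega_\ell$ is the modulus of smoothness on $Q$.

Fix a real radial Schwartz function $\theta$ with spectrum in $1/4\le|\xi|\le3$ and $\widehat\theta=1$ on $1/2\le|\xi|\le2$. For any function $e$, put $e_{jk}(x):=e(2^jx-k)$. By the sampling theorem, a bounded $F$ with spectrum in $2^{j-1}\le|\xi|\le2^{j+1}$ satisfies

$$F=\sum_{k\in\mathbb Z^d}F(2^{-j}k)\,\theta_{jk}.\tag{2.1}$$

Errors on $\mathbb R^d$ will be measured in the norm

$$\|e\|_*:=e^\sharp(0)+\int_{\mathbb R^d}e^\sharp,\qquad e^\sharp(x):=\sup_{|y|\ge|x|}|e(y)|.$$

Each dilation $e\mapsto e(a\,\cdot)$ is bounded in this norm, and is a contraction if $a\ge1$. Separating $|x|\le2|t|$ from $|x|>2|t|$ gives $\|e(\cdot-t)\|_*\le C(1+|t|)^d\|e\|_*$. Hence, for a measure $\nu$,

$$\|\nu*e\|_*\le C\|e\|_*\int(1+|t|)^d\,d|\nu|(t).\tag{2.2}$$

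The first part of the next lemma is a version of Temlyakov's inequality [17].

**Lemma 2.1.** *(i) Let $1\le p\le\infty$ and let $\Lambda$ be a finite set of pairs $(j,k)$, all with the same $j$ if $p=\infty$. Then*

$$\Big\|\sum_\Lambda2^{jd/p}|e_{jk}|\Big\|_{L^p(\mathbb R^d)}\le C(\#\Lambda)^{1/p}\|e\|_*.$$

*(ii) For $j\ge0$ and $R\ge1$, we have $\big\|\sum_{|k|\le2^jR}|e_{jk}|\big\|_*\le CR^d\|e\|_*$.*

*Proof.* We may assume $e=e^\sharp$. Comparison with an integral gives $\sum_ke(x-k)\le C\|e\|_*$ for every $x$, which proves (i) for $p=\infty$.

Let $p<\infty$, $I_{jk}:=2^{-j}(k+[0,1)^d)$ and $U:=\sum_\Lambda2^{jd/p}\mathbf 1_{I_{jk}}$. At each point, $U$ is at most a constant times its largest term, so $\int U^p\le C\#\Lambda$. If $M$ is the Hardy–Littlewood maximal operator and $g\ge0$, the estimate for radially decreasing kernels gives $\int e_{jk}g\le C\|e\|_*\int_{I_{jk}}Mg$. Therefore

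$$\int g\sum_\Lambda2^{jd/p}e_{jk}\le C\|e\|_*\int U\,Mg.$$

Duality and the boundedness of $M$ on $L^{p'}$ prove (i).

The sum in (ii) is everywhere at most $C\|e\|_*$. For $|x|>2R$ it is at most $C(2^jR)^de(2^{j-1}x)$, a radially nonincreasing function with integral at most $CR^d\|e\|_*$. □

The following expansion is that of Frazier and Jawerth [4], with the low frequencies modified outside $Q$.

**Lemma 2.2.** *Every $f\in B^s_{q,r}$ can be written, as a distribution in the interior of $Q$, in the form $f=\sum_{j\ge0}\sum_ka_{jk}\theta_{jk}$, where*

$$\Big\|\big(2^{j(s-d/\tau)}\|(a_{jk})_k\|_{\ell^\tau}\big)_{j\ge0}\Big\|_{\ell^r}\le C_\tau\|f\|_{B^s_{q,r}},\qquad0<\tau\le q.\tag{2.3}$$

*On $\mathcal C^s$, the coefficients depend linearly on $f$.*

*Proof.* Take $F$ from (B1). Fix a real Schwartz function $\omega$ with spectrum in the unit ball, positive on $[-1,2]^d$. Multiply $P_0F/\omega$ by a smooth cutoff that equals $1$ on $Q$ and is supported in $(-1,2)^d$. Subtract a multiple of a fixed bump supported in $(-1,2)^d\setminus Q$, so that the integral vanishes. Extend the result with period $\pi$ in each variable, and multiply it by $\omega$.

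The function $F_0$ so obtained equals $P_0F$ on $Q$. Its spectrum lies in $|\xi|\ge1$, so $F_0=\sum_{j\ge0}\Delta_jF_0$. By the inequalities of Nikol'skii and Bernstein, each Schwartz seminorm of $F_0$ is at most $C\|f\|_{B^s_{q,r}}$. It remains to apply (2.1) and (B2) to $\Delta_0F_0$ and to $\Delta_j(F_0+F)$, $j\ge1$. □

## 3 Constructive approximation of a radial wavelet

When thresholds are available, concentric terms suffice. The argument is a weighted form of the univariate construction in [2, Theorem 2.1].

**Theorem 3.1.** *Let $\sigma$ be a bounded sigmoidal function. For $m\ge1$ and $w>0$ there is $g_{m,w}\in T_m(\sigma)$, with scale $w$ and all other parameters independent of $w$, such that*

$$|\theta(x)-g_{m,w}(x)|\le Cm^{-1}(1+|x|)^{-d-1}+\varepsilon_m(w),\qquad x\in\mathbb R^d,$$

*where $\varepsilon_m(w)\to0$ as $w\to\infty$.*

*Proof.* Write $\theta(x)=\Theta(|x|)$. Put $r_i:=i/(m+1-i)$ for $0\le i\le m$, and

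$$c_i:=\Theta(r_{i-1})-\Theta(r_i),\qquad g_{m,w}(x):=\sum_{i=1}^mc_i\,\sigma(w(r_i-|x|)).$$

We have $1+r_i\le2(1+r_{i-1})$ and $r_i-r_{i-1}=(1+r_i)(1+r_{i-1})/(m+1)$. Thus $|c_i|$ and the oscillation of $\Theta$ on $[r_{i-1},r_i]$ are at most $Cm^{-1}(1+r_i)^{-d-1}$.

The step function $\sum_ic_i\mathbf 1[t<r_i]$ equals $\Theta(r_{i-1})-\Theta(m)$ on $[r_{i-1},r_i)$ and vanishes for $t\ge m$. It therefore differs from $\Theta(t)$ by at most $Cm^{-1}(1+t)^{-d-1}$.

For each $t$, at most one knot satisfies $|t-r_i|<1/(2m+2)$. Replacing its step by $\sigma(w(r_i-t))$ costs at most $(1+\sup|\sigma|)|c_i|$. At the other knots, the cost tends to zero uniformly as $w\to\infty$. □

For sums without thresholds we prove the following.

**Theorem 3.2.** *Let $\sigma\in\Sigma_\kappa$, $\kappa\ge1$, and $0<\beta<\kappa$. For every $m\ge1$ there is $g_m\in R_m(\sigma)$ such that*

$$\|\theta-g_m\|_*\le Cm^{-\beta}.$$

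Some preparation is needed. Let $D$ be the $d$th power of the discrete Laplacian with unit step, normalized to have the symbol $(\sum_i(2-2\cos\xi_i))^d$. This symbol is positive for $0<|\xi|\le2$. Since $D$ is a combination of differences of order $2d\ge d+1$,

$$|De(x)|\le C\sup_{|y-x|\le d}|\nabla^{d+1}e(y)|.\tag{3.1}$$

For each $\kappa$ we shall define a weighted average $\Phi$ of dilates of $\varphi(|\cdot|)$ with these properties:

> (A) $\Phi$ is real, radial, continuous and nonzero, and it tends to zero at infinity. Moreover, $\widehat\Phi$ is smooth off the origin and $\|D\Phi\|_*<\infty$.

Since $\Phi$ is not a polynomial, $\widehat\Phi$ is nonzero on some sphere centered at the origin. Replacing $\varphi(t)$ by $\varphi(at)$ dilates $\Phi$ and changes neither the hypotheses on $\varphi$ nor $R_m(\sigma)$. So we may assume that $\widehat\Phi\ne0$ on a closed annulus $K\subset\{1/2\le|\xi|\le2\}$ around the unit sphere.

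A radial partition of unity writes $\theta$ as a finite sum of dilates of real Schwartz functions with spectrum in $K$. Any order of approximation valid for all such functions is therefore valid for $\theta$. Let $\psi$ be one of them.

**Lemma 3.1.** *Let $h=2^{-l}$, $l\ge1$, and $R\ge1$. There is a finitely supported measure $\nu_0$ such that $\nu:=D\nu_0$ satisfies*

$$\|\psi-\nu*P_l\Phi\|_*\le C_NR^{-N}\qquad\text{for every }N.$$

*The measure $\nu$ is supported in $h\mathbb Z^d\cap\{|t|\le R+d\}$, its atoms have size at most $Ch^d$, and $\int(1+|t|)^d\,d(|\nu_0|+|\nu|)\le C$. The constants do not depend on $l$ or $R$.*

*Proof.* Define a real Schwartz function $u$ by $\widehat u=\widehat\psi/\widehat{D\Phi}$, and put $\nu_\infty:=h^d\sum_ku(hk)\delta_{hk}$. By Poisson summation, $\widehat{\nu_\infty}(\xi)=\sum_k\widehat u(\xi+2\pi k/h)$, which equals $\widehat u(\xi)$ for $|\xi|\le2/h$. Also $\Gamma(h\xi)=1$ on $K$. Hence $P_l(\nu_\infty*D\Phi)=\psi$.

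Let $\nu_0$ be the restriction of $\nu_\infty$ to $|t|\le R$. All assertions follow from the rapid decay of $u$ and from (2.2), which also shows that the $P_l$ are uniformly bounded in $\|\cdot\|_*$. □

Now let $\sigma\in\Sigma_1$. Take $0<\epsilon\le1$ and a smooth function $b$ that equals $1$ on $[0,1]$, equals $0$ on $[1+\epsilon,\infty)$, and decreases strictly in between. Let $r:[0,1]\to[1,1+\epsilon]$ be its inverse there, and define

$$\Phi(x):=\int_0^1\varphi\big(|x|/r(v)\big)\,dv\quad(x\ne0),\qquad\Phi(0):=\varphi(0+).$$

For small $\epsilon$ we have $\Phi\not\equiv0$, because $\varphi$ is nonzero at some positive point of continuity.

There are a finite signed measure $\mu$ on $(0,\infty)$ and a finite discrete signed measure $\mu'$ on $[0,\infty)$ such that

$$\varphi(t)=\mu((t,\infty))+\mu'(\{t\}),\qquad t\ge0.\tag{3.2}$$

By Fubini's theorem, $\Phi=\int b_\rho\,d\mu(\rho)$, where $b_\rho(x):=b(|x|/\rho)$. We claim that

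$$|D\Phi(x)|\le C(1+|x|)^{-d-1},\qquad|(\Phi-P_j\Phi)(x)|\le C_N(1+2^j|x|)^{-N}.\tag{3.3}$$

It suffices to check these bounds for $b_\rho$, uniformly in $\rho$, and by scaling we may take $j=0$. For $\rho\le1$ they hold because $0\le b_\rho\le\mathbf 1_{\{|x|\le2\}}$. For $\rho\ge1$, the first follows from (3.1). The second holds because the functions $(1-\Gamma(\xi))\rho^d\,\widehat{b_1}(\rho\xi)$ form a bounded set in the Schwartz space.

Finally, $|\partial^\alpha\widehat{b_\rho}(\xi)|\le C_\alpha|\xi|^{-d-|\alpha|}$ uniformly in $\rho$. Thus (A) holds.

The next lemma discretizes $\Phi$ with error $\mathcal O(1/m)$ while keeping the centers distinct. It uses digit reversal, as in the van der Corput point set [13].

**Lemma 3.2.** *Let $\sigma\in\Sigma_1$ and $m=2^J\ge16$. For $i=\sum_{j=1}^J\epsilon_j2^{j-1}$, $\epsilon_j\in\{0,1\}$, set*

$$t_i:=\Big(\sum_{j=1}^J\epsilon_jm^{-j},0,\dots,0\Big),\qquad r_i:=r\Big(\frac{i+1/2}{m}\Big).$$

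*Define*

$$\lambda:=\frac1m\sum_{i=0}^{m-1}\delta_{t_i},\qquad S(x):=\frac1m\sum_{i=0}^{m-1}\varphi\big(|x-t_i|/r_i\big).$$

*Then $\|D(S-\lambda*\Phi)\|_*\le C/m$.*

*Proof.* If the digits of $i$ and $i'$ first differ in place $j$, then

$$\tfrac12m^{-j}\le|t_i-t_{i'}|\le2m^{-j}.\tag{3.4}$$

Fix $x\in\mathbb R^d$ and $\rho>0$, and put $y_i:=|x-t_i|/\rho$. We first show that

$$\Big|\sum_i\big(\mathbf 1[y_i<r_i]-b(y_i)\big)\Big|\le C,\tag{3.5}$$

and that the same holds with $y_i\le r_i$.

Let $j$ be the least integer in $\{0,\dots,J\}$ with $2m^{-j}\le\rho$, and let $j=J$ if there is none. Divide the indices into residue classes modulo $2^j$. By (3.4), the centers belonging to one class form a set of diameter at most $\rho/m$. The corresponding values $b(y_i)$ are thus within $C/m$ of one number $z\in[0,1]$.

The class has $m':=m2^{-j}$ elements, and each interval $(v/m',(v+1)/m')$, $0\le v<m'$, contains exactly one of its numbers $(i+1/2)/m$. Moreover, $y_i<r_i$ is equivalent to $b(y_i)>(i+1/2)/m$, and likewise for the weak inequalities. So the sum of the indicators over the class and the sum of the $b(y_i)$ over the class both equal $m'z+\mathcal O(1)$.

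Only indices with $y_i\le2$ contribute to (3.5). If $j\ge3$, then $\rho<2m^{1-j}$, so any two of their centers are at distance less than $8m^{1-j}\le m^{2-j}/2$. By (3.4), these indices share their first $j-2$ digits. Hence at most four classes contribute, as is also the case when $j\le2$. This proves (3.5).

Subtracting the two versions of (3.5) gives $\#\{i:|x-t_i|=\rho r_i\}\le C$. This also holds for $\rho=0$, since the centers are distinct. From (3.2) we obtain

$$|(S-\lambda*\Phi)(x)|\le\frac Cm\int\mathbf 1[|x|\le2\rho+1]\,d(|\mu|+|\mu'|)(\rho).$$

The $*$-norm of the right side is at most $Cm^{-1}\int(1+\rho)^d\,d(|\mu|+|\mu'|)$. This proves the lemma under (T1).

Under (T2), split off a compactly supported part of $\varphi$, which satisfies (T1). By linearity, we may then assume that $\varphi\in C^{d+2}$ vanishes near $0$. For $|\alpha|=d+1$, the function $H(x,r):=\partial_x^\alpha[\varphi(|x|/r)]$ satisfies

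$$|\nabla_xH|+|\partial_rH|\le C(1+|x|)^{-d-1},\qquad1\le r\le2.$$

Moving all $t_i$ to $0$ changes $\partial^\alpha(S-\lambda*\Phi)$ by at most $Cm^{-1}(1+|x|)^{-d-1}$. What remains is the error of the midpoint rule for $v\mapsto H(x,r(v))$. It is at most $1/m$ times the variation of that function, and so obeys the same bound. Now apply (3.1). □

*Proof of Theorem 3.2.* We distinguish two cases.

*Case* 1: $\kappa=1$. Call $A\ge1$ *attainable* if, for every $0<\varepsilon\le1$, there is a sum (1.2) with at most $C\varepsilon^{-A}$ terms within $\varepsilon$ of $\theta$ in the $*$-norm. We shall prove two statements:

1. Every $A'>2$ is attainable.
2. If $A$ is attainable, then so is every $A'>2-1/A$.

The map $A\mapsto2-1/A$ sends $1+1/i$ to $1+1/(i+1)$. By induction, every $A>1$ is then attainable, which is the assertion.

Fix a small $\eta>0$. Let $m=2^J$ be large, $R:=m^\eta$, $L:=J^2+1$, and $h=2^{-l}$, where $1\le l\le L$ is to be chosen. Take $\nu_0,\nu$ from Lemma 3.1 and $S,\lambda$ from Lemma 3.2. Then $G_0:=\nu*S$ is a sum (1.2) with at most $Cm(R/h)^d$ terms.

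Write $e\approx e'$ if $\|e-e'\|_*\le C/m$. The two lemmas, (2.2) and the bound $|t_i|\le2/m$ give

$$G_0=\nu_0*DS\approx\lambda*\nu*\Phi,\qquad\lambda*\nu*P_l\Phi\approx\lambda*\psi\approx\psi.$$

By (3.4), the points $t_i$ are $2^{-L}$-separated. Hence (3.3) bounds $|\lambda*(\Phi-P_L\Phi)|$ by $C/m$ everywhere, and by $C(2^L|x|)^{-d-1}$ for $|x|\ge1$. It follows that $\lambda*\nu*(\Phi-P_L\Phi)\approx0$. Therefore

$$\psi\approx G_0-\sum_{j=l+1}^LF_j,\qquad F_j:=\lambda*\nu*\Delta_j\Phi.\tag{3.6}$$

Fix $j$ in this range. By (2.1) and (3.3), $F_j=\sum_ka_k\theta_{jk}$, where

$$|a_k|\le\frac{C_N}m\sum_i\int\big(1+|k-2^j(t_i+t)|\big)^{-N}\,d|\nu|(t).$$

The measure $\nu$ has bounded mass, and its atoms have size at most $Ch^d$. Since $2^jh\ge1$, these atoms are $1$-separated after dilation by $2^j$. Consequently,

$$\sum_k|a_k|\le C,\qquad\sup_k|a_k|\le C_0h^d,\tag{3.7}$$

with constants independent of $j,l,m$.

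For $|k|>2^{j+1}(R+d+1)$ we also have $|a_k|\le C_N|k|^{-N}$. Since $\|\theta_{jk}\|_*\le C(1+|k|)^d$, discarding these terms costs at most $C_NR^{2d-N}\le C/m$, provided $N$ is large.

Among the remaining terms, discard those with $|a_k|\le1/m$. By Lemma 2.1(ii), this costs at most $CR^d/m$. Divide the others into at most $CJ$ groups according to

$$2^v/m<|a_k|\le2^{v+1}/m,\qquad v=0,1,\dots.$$

Suppose that $A$ is attainable. In group $v$, replace $\theta$ by one fixed sum with at most $C2^{vA}$ terms and $*$-error at most $2^{-v}$. By Lemma 2.1(ii), each group contributes an error of at most $CR^d/m$. By (3.7), the number of terms used for $F_j$ is at most

$$C\sum_k(m|a_k|)^A\le Cm^Ah^{d(A-1)}.$$

Substituting these sums in (3.6), we obtain $G\in R_n(\sigma)$ with

$$\|\psi-G\|_*\le CJ^3m^{\eta d-1},\qquad n\le C\big(m^{1+\eta d}h^{-d}+J^2m^Ah^{d(A-1)}\big).\tag{3.8}$$

To prove statement 1, take the least $l\ge1$ with $C_0h^d\le1/m$. By (3.7), every term of every $F_j$ is discarded. No attainable exponent is then needed, and the error bound in (3.8) holds with $n\le Cm^{2+\eta d}$.

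To prove statement 2, take the least $l\ge1$ with $h^{-d}\ge m^{1-1/A}$. Since $A-(A-1)^2/A=2-1/A$, we obtain $n\le CJ^2m^{2-1/A+\eta d}$.

Both choices satisfy $l\le L$ for large $m$. As $J=\log_2m$ and $\eta$ is arbitrarily small, both statements follow.

*Case* 2: $\kappa\ge2$. Fix $N\ge d+1$. The function $\varphi$ is nonzero and tends to zero, so it cannot be a polynomial of degree at most $N$ on every interval $(t,2t)$. Hence there is a function $\zeta$, the $(N+1)$st derivative of an element of $C_c^\infty(1,2)$, such that

$$\Phi(x):=\int\varphi(w|x|)\,\zeta(w)\,dw$$

is not identically zero.

The radial profile of $\Phi$ is smooth on $[0,\infty)$. Its derivatives at $0$ vanish up to order $N$, because the corresponding moments of $\zeta$ vanish. Thus $\Phi\in C^N(\mathbb R^d)$. Moreover, $\partial^\alpha\Phi=\mathcal O(|x|^{-|\alpha|})$ at infinity for every $\alpha$. These estimates imply that $\widehat\Phi$ is smooth off the origin and, by (3.1), that (A) holds. The kernel of $P_l$ has integral one and all its other moments vanish, so Taylor's formula gives

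$$|(\Phi-P_l\Phi)(x)|\le C2^{-lN}(1+|x|)^{-N}.\tag{3.9}$$

Put $S(x):=m^{-1}\sum_i\zeta(i/m)\varphi(i|x|/m)$, an element of $R_m(\sigma)$. If $H$ is continuous and compactly supported, and $H^{(\kappa)}$ is a measure of total variation $V$, Poisson summation gives

$$\Big|\frac1m\sum_iH(i/m)-\int H\Big|\le CVm^{-\kappa}.$$

For $|x|\le T+2d$, apply this to $H(w)=\zeta(w)\varphi(w|x|)$, for which $V\le C$. For $|x|>T$ and $|\alpha|=d+1$, apply it to $H(w)=\zeta(w)\partial_x^\alpha[\varphi(w|x|)]$, for which $V\le C|x|^{-d-1}$. Together with (3.1), this yields $\|D(S-\Phi)\|_*\le Cm^{-\kappa}$.

Lemma 3.1, (2.2) and (3.9) now give

$$\|\psi-\nu*S\|_*\le C(R^{-N}+h^N+m^{-\kappa}).$$

Choose $R$ and $1/h$ comparable to $m^{\kappa/N}$. The error is at most $Cm^{-\kappa}$, and there are at most $Cm^{1+2d\kappa/N}$ terms. Taking $N$ large proves the theorem. □

## 4 Constructive multivariate approximation

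We can now state the main result.

**Theorem 4.1.** *Consider either of the following settings:*

1. *$\sigma$ is any bounded sigmoidal function, $\mathcal N_n:=T_n(\sigma)$ and $\kappa:=1$;*
2. *$\sigma\in\Sigma_\kappa$ for some $\kappa\ge1$, and $\mathcal N_n:=R_n(\sigma)$.*

*Let $1\le p\le\infty$ and $0<s<\kappa d$, and let $X$ be one of these spaces:*

- *(a) $B^s_{q,\infty}$ with $1/q<s/d+1/p$, in particular $\mathcal C^s$;*
- *(b) $B^s_{d/s,r}$ with $1/r=1+s/d$, if $p=\infty$;*
- *(c) $B^s_{\tau,\tau}$ with $1/\tau=s/d+1/p$, if $p<\infty$.*

*Then for every $f\in X$ and $n\ge1$ there is $G\in\mathcal N_n$ such that*

$$\|f-G\|_p\le Cn^{-s/d}\|f\|_X.$$

*In setting 1, every sufficiently large $w$ may be used. In that setting, case (a) with $s>d$ gives the bound $Cn^{-1}\|f\|_X$.*

The space in (b) is the one used for Gaussians in [8]. The terms are distributed by means of the following lemma.

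**Lemma 4.1.** *Let $e^m\ge0$ satisfy $\|e^m\|_*\le C(1+m)^{-\beta}$ for $m=0,1,\dots$. Let $\gamma:=1/\tau-1/p>0$, with $\gamma\ne\beta$. Suppose that $c=(c_{jk})\in\ell^\tau$, and that $c$ is supported on a single level $j$ if $p=\infty$. For every real $n>0$ there are integers $m_{jk}\ge0$ with $\sum m_{jk}\le n$ and*

$$\Big\|\sum|c_{jk}|\,2^{jd/p}(e^{m_{jk}})_{jk}\Big\|_p\le Cn^{-\min(\gamma,\beta)}\|c\|_{\ell^\tau}.$$

*Proof.* Assume $\|c\|_{\ell^\tau}=1$. Arrange the nonzero coefficients by decreasing modulus, in consecutive blocks of sizes $2^v$, $v\ge0$. Those in block $v$ have modulus at most $2^{-v/\tau}$. Given budgets $n_v\ge0$, put $m_{jk}:=\lfloor2^{-v}n_v\rfloor$ on block $v$. By Lemma 2.1(i), this block contributes at most

$$C2^{-v\gamma}\min\{1,(2^v/n_v)^\beta\}.$$

If $n<1$, take all $n_v=0$. Otherwise, let $2^V\le n<2^{V+1}$.

If $\gamma<\beta$, choose $\eta>0$ with $\gamma<\beta(1-\eta)$. Take $n_v:=c_\eta n2^{-\eta(V-v)}$ for $v\le V$, and $n_v:=0$ for $v>V$.

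If $\gamma>\beta$, choose $\eta>0$ with $\gamma>\beta(1+\eta)$, and take $n_v:=c_\eta n2^{-\eta v}$.

With $c_\eta:=1-2^{-\eta}$ we have $\sum n_v\le n$. In each case the estimate follows by summing geometric series. □

*Proof of Theorem 4.1.* Assume $\|f\|_X=1$, and expand $f$ by Lemma 2.2. Put $g_0:=0$ and $e^0:=|\theta|$.

In setting 2, choose $s/d<\beta<\kappa$, take $g_m$ from Theorem 3.2, and put $e^m:=|\theta-g_m|$. In setting 1, put $\beta:=1$ and $e^m:=Cm^{-1}(1+|x|)^{-d-1}$, and use $g_m:=g_{m,2^{-j}w}$ on level $j$. The approximant is

$$G:=\sum_{j,k}a_{jk}\,(g_{m_{jk}})_{jk},\qquad\sum m_{jk}\le n.$$

It belongs to $\mathcal N_n$. In setting 1 all its terms have the scale $w$, and the finitely many errors $\varepsilon_m(2^{-j}w)$ contribute at most $n^{-s/d}$ for large $w$. It remains to estimate $\sum|a_{jk}|(e^{m_{jk}})_{jk}$. The bounds below, applied with $e^m=|\theta|$ and no budget, also show that the expansion of $f$ converges absolutely in $L^p$.

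*Case* (a). Give level $j$ a budget $n_j$. For $\gamma>\max(0,1/q-1/p)$, $\gamma\ne\beta$, Lemma 4.1 and (2.3) bound its contribution by

$$C2^{-j(s-d\gamma)}n_j^{-\min(\gamma,\beta)}.\tag{4.1}$$

Choose

$$\max(0,1/q-1/p)<\gamma_2<s/d<\gamma_1<\beta.$$

Let $2^{Jd}\le n<2^{(J+1)d}$ and $n_j:=cn2^{-\eta|j-J|}$, with $c=c(\eta)$ such that $\sum n_j\le n$. Use $\gamma=\gamma_1$ for $j\le J$ and $\gamma=\gamma_2$ for $j>J$. Then (4.1) is at most

$$C2^{-Js}\,2^{-|j-J|(|d\gamma-s|-\eta\gamma)}.$$

For small $\eta$, the sum over $j$ is at most $Cn^{-s/d}$.

In setting 1 with $s>d$, choose instead $\max(1,1/q-1/p)<\gamma<s/d$ and $n_j:=cn2^{-\eta j}$, where $0<\eta<s-d\gamma$. The sum of (4.1) is then at most $C/n$.

*Case* (b). The numbers $b_j:=\|(a_{jk})_k\|_{\ell^{d/s}}$ satisfy $\|b\|_{\ell^r}\le C$. Take $n_j:=nb_j^r/\|b\|_{\ell^r}^r$, omitting levels with $b_j=0$. Since $1-rs/d=r$, Lemma 4.1 bounds the error by

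$$C\sum_jb_jn_j^{-s/d}=Cn^{-s/d}\|b\|_{\ell^r}.$$

*Case* (c). By (2.3), the numbers $c_{jk}:=2^{-jd/p}a_{jk}$ have bounded $\ell^\tau$ norm. Apply Lemma 4.1 to all levels at once, with $\gamma=s/d$. □

## 5 Simultaneous approximation from grid values

The sums in [2] use fixed sigmoidal functions, and their coefficients are linear in the values of $f$ on a uniform grid. In one variable, [2, Theorem 4.2] approximates the derivatives from the same data. These features can be retained.

**Theorem 5.1.** *Consider either setting of Theorem 4.1, and let $s>0$. For every integer $N\ge s+2$ there are $M\le CN^d$ functions $\phi_1,\dots,\phi_M\in\mathcal N_1$, with a common $w$ in setting 1, such that*

$$\Big\|\partial^\alpha f-\sum_{i=1}^Mc_i^\alpha(f)\,\phi_i\Big\|_\infty\le CN^{-(s-|\alpha|)}\|f\|_{\mathcal C^s}$$

*for all $f\in\mathcal C^s$ and all multi-indices $\alpha$ with $0<s-|\alpha|<\kappa d$. Each $c_i^\alpha(f)$ is a fixed linear combination of the values $f(k/N)$, $k\in\{0,\dots,N\}^d$.*

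*Proof.* Let $s_0<\kappa d$ be the largest of the numbers $s':=s-|\alpha|$ under consideration. Choose $\beta>s_0/d$ and $g_m$ as in the proof of Theorem 4.1. Choose $\vartheta>s_0/\beta$ and $\eta\in(0,1)$ with $\vartheta+\eta d<d$, and let $2^J\le N<2^{J+1}$.

For $F$ in the unit ball of $\mathcal C^{s'}$, Lemma 2.2 gives $|a_{jk}|\le C2^{-js'}$. Keep only the terms with

$$j\le J,\qquad|k|\le K_j:=2\sqrt d\;2^{j+\eta(J-j)},$$

and replace $\theta$ in them by $g_{m_j}$, where $m_j:=\lceil2^{\vartheta(J-j)}\rceil$. This uses at most $C\sum_jK_j^dm_j\le CN^d$ functions $\phi_i$, which do not depend on $F$ or $s'$.

By Lemma 2.1(i), the replacements cost at most

$$C\sum_{j\le J}2^{-js'}2^{-\beta\vartheta(J-j)}\le CN^{-s'}.$$

In setting 1, one large $w$ serves for all $F$, since the coefficients are bounded. The levels $j>J$ cost at most $CN^{-s'}$. For $x\in Q$ and $|k|>K_j$ we have $|2^jx-k|\ge|k|/2$. Since $K_j\ge2^{\eta J}$ and $\theta$ decays rapidly, the other omitted terms also cost at most $CN^{-s'}$. We have thus constructed a linear approximation on $\mathcal C^{s'}$ with error $CN^{-s'}$.

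To pass to grid values, let $\|f\|_{\mathcal C^s}=1$ and $\ell:=\lfloor s\rfloor+2$. For each grid node $z$, choose a grid cube in $Q$ of side $\ell/N$ containing $Q\cap(z+[-1/N,1/N]^d)$. Let $p_z$ be the tensor-product Lagrange interpolant of $f$ at the nodes of that cube. Put

$$S_Nf(x):=\sum_z\zeta(N(x-z))\,p_z(x),$$

where $\zeta\in C_c^\infty((-1,1)^d)$ and $\sum_k\zeta(\cdot-k)=1$.

This operator is local and reproduces polynomials of degree less than $\ell$. By Whitney's inequality and (B3), such polynomials approximate $f$ within $CN^{-s}$ on subcubes of side $C/N$. Hence

$$\|f-S_Nf\|_\infty\le CN^{-s},\qquad\|\nabla^\ell S_Nf\|_\infty\le CN^{\ell-s}.$$

Using the first bound for $t\ge1/N$ and the second for $t<1/N$, we get $\omega_\ell(S_Nf,t)\le Ct^s$. So $\|S_Nf\|_{\mathcal C^s}\le C$. The interpolation inequality

$$\|\partial^\alpha e\|_\infty\le C\|e\|_\infty^{1-|\alpha|/s}\|e\|_{\mathcal C^s}^{|\alpha|/s}$$

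gives $\|\partial^\alpha(f-S_Nf)\|_\infty\le CN^{-s'}$. Finally, apply the first part of the proof to $\partial^\alpha S_Nf$, which is bounded in $\mathcal C^{s'}$. □

**Remark 5.1.** For $d=2$, $\alpha=0$ and $s\le1$, this gives the order of [2, Theorem 5.2], with $\mathcal O(N^2)$ terms and no switches. Under the same hypothesis on $\sigma$, the order $N^{-s}$ now persists for all $s<2$.

## 6 Optimality of the order of approximation

Define $\sigma_\kappa(t):=(1-t^2)^{\kappa-1}$ on $[-1,0]$, with value $0$ to the left of this interval and $1$ to the right. This function is nondecreasing and belongs to $\Sigma_\kappa$. Every element of $R_n(\sigma_\kappa)$, and for $\kappa=1$ every element of $T_n(\sigma_1)$, has the form

$$G(x)=\sum_{i=1}^nc_i\,(\rho_i^2-|x-t_i|^2)^{\kappa-1}\,\mathbf 1[|x-t_i|\le\rho_i].\tag{6.1}$$

Put $E_n(X):=\sup_{\|f\|_X\le1}\inf_G\|f-G\|_p$, where $G$ ranges over (6.1) with unrestricted parameters.

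**Theorem 6.1.** *Let $n\ge2$, $s>0$ and $1\le p\le\infty$.*

- *(i) Every $G$ of the form (6.1) satisfies $\|x_1^\kappa-G\|_p\ge cn^{-\kappa}$.*
- *(ii) For the spaces (b) and (c) of Theorem 4.1, $E_n(X)\ge cn^{-s/d}$.*
- *(iii) For the spaces (a), $E_n(X)\ge c(n\log n)^{-s/d}$.*

Thus the order $n^{-s/d}$ fails in general for every $s>\kappa d$. For $s<\kappa d$ it is exact in cases (b) and (c), and exact up to a logarithm in case (a).

*Proof.* (i) Let $Z:=\partial_1+\mathrm i\,\partial_2$. Since $Z^2|x-t|^2=0$, Leibniz' rule gives $Z^\kappa G=0$ away from the $n$ spheres in (6.1). On the other hand, $Z^\kappa x_1^\kappa=\kappa!$.

Divide $Q$ into $N^d$ equal cubes. Any sphere is covered by $2d$ graphs whose Lipschitz constants depend only on $d$, so it meets at most $CN^{d-1}$ cubes. If $N$ is a sufficiently large fixed multiple of $n$, at least half of the cubes meet no sphere.

On such a cube $I$, take a rescaled copy $\zeta_I\in C_c^\infty(I)$ of a fixed bump, with $\int\zeta_I=N^{-d}$. Integration by parts gives

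$$\kappa!\,N^{-d}=\Big|\int(x_1^\kappa-G)\,Z^\kappa\zeta_I\Big|\le CN^\kappa\int_I|x_1^\kappa-G|.$$

Summation proves (i) for $p=1$, and hence for all $p$.

(ii) Choose $M:=2(d+1)n$ interior points $z_i$ of $Q$ such that any $d+2$ of the vectors $(1,z_i,|z_i|^2)$ are linearly independent. This property survives small perturbations. For large $j$, the dyadic cubes $I_{jk_i}$ containing these points are therefore distinct, and no sphere meets more than $d+1$ of them.

Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with integral zero, and put $f:=\sum_i\zeta_{jk_i}$. Let $1/\tau=s/d+1/p$. The synthesis estimate for smooth atoms [4] gives

$$\|f\|_X\le C2^{j(s-d/\tau)}M^{1/\tau}=C2^{-jd/p}M^{1/\tau}.$$

On at least $M/2$ of the cubes, $G$ is a polynomial of degree at most $2\kappa-2$. Since $\zeta$ has positive distance from these polynomials, $\|f-G\|_p\ge c2^{-jd/p}M^{1/p}$. Dividing the two estimates proves (ii).

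(iii) We use the counting method of Maiorov and Ratsaby [11]. Let $\zeta\in C_c^\infty((0,1)^d)$ equal $1$ on $Q':=[1/4,3/4]^d$, and put $M:=N^d$. The $2^M$ functions

$$f_\epsilon(x):=N^{-s}\sum_{k\in\{0,\dots,N-1\}^d}\epsilon_k\,\zeta(Nx-k),\qquad\epsilon_k=\pm1,$$

are uniformly bounded in $\mathcal C^s$, and hence in $X$. Suppose that each has an approximant with $\|f_\epsilon-G_\epsilon\|_1\le2^{-d-3}N^{-s}$.

The number of $k$ with $\epsilon_kG_\epsilon((k+y)/N)\le0$ has average at most $M/8$ over $y\in Q'$. Hence, for some $y$, this number is at most $M/4$ for at least half of the sign vectors. A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements. So the sets $\{G>0\}$ cut out at least $e^{M/8}/2$ subsets of the $M$ points $(k+y)/N$.

Balls have VC dimension $d+1$, so by Sauer's lemma [13] they cut out at most $(M+1)^{d+1}$ subsets. Once the subsets cut out by the $n$ balls are fixed, the restrictions of $G$ lie in a linear space of dimension at most $Cn$. Such a space produces at most $(M+1)^{Cn}$ positivity sets. It follows that $M\le Cn\log(M+1)$, which is false for $N=\lceil C'(n\log n)^{1/d}\rceil$ with $C'$ large. □

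**Remark 6.1.** In case (c), no order of convergence is possible for ridge sums $G=\sum_{i=1}^ng_i(v_i\cdot x)$, whatever the measurable profiles $g_i$. This is a form of the failure of localization studied in [1].

Indeed, choose unit vectors $u_i\perp v_i$. The mixed difference of $G$ with steps $y_1u_1,\dots,y_nu_n$ vanishes, so $G$ is a signed sum of $2^n-1$ of its translates. Let $B$ be the ball of radius $\delta\le1/4$ at the center of $Q$, and take the $y_i$ independent and uniform on $[0,1/(4n)]$. Each corresponding translate of $B$ contains a given point with probability at most $8n\delta$. Averaging gives

$$\|G\|_{L^p(B)}\le2^n(8n\delta)^{1/p}\|G\|_p.$$

For small $\delta$, this excludes $\|f-G\|_p\le\|f\|_p/2$ for every nonzero $f$ supported in $B$. A single bump from the proof of (ii) satisfies $\|f\|_X\le C\|f\|_p$. The worst-case error on the unit ball of $X$ is therefore bounded below independently of $n$.

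## 7 Applications to particular sigmoidal functions

**Corollary 7.1.** *Let $\mathcal K$ be a bounded, integrable, radially nonincreasing function on $\mathbb R^d$, not zero almost everywhere. For $0<s<d$, $f\in\mathcal C^s$ and $n\ge1$, there are $c_i\in\mathbb R$, $t_i\in\mathbb R^d$ and $w_i>0$ such that*

$$\sup_{x\in Q}\Big|f(x)-\sum_{i=1}^nc_i\,\mathcal K(w_i(x-t_i))\Big|\le Cn^{-s/d}\|f\|_{\mathcal C^s}.$$

*The statement fails for every $s>d$ when $\mathcal K$ is the indicator of the closed unit ball.*

*Proof.* Write $\mathcal K(x)=\varphi(|x|)$. Put $\sigma(t):=\varphi(-t)$ for $t\le0$ and $\sigma(t):=1$ for $t>0$. Monotonicity gives

$$\sum_{i\ge0}2^{id}\operatorname{Var}(\varphi;[2^i,2^{i+1}])\le\sum_{i\ge0}2^{id}\varphi(2^i)\le C\int\mathcal K.$$

Thus $\sigma\in\Sigma_1$, and Theorems 4.1 and 6.1(i) apply. □

The corollary covers profiles with a dense set of jumps, as well as singular profiles of Cantor type.

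The ramp $\sigma(t)=\min\{1,\max\{0,t+1/2\}\}$ belongs to $\Sigma_2$, so its sums (1.2) give the order $n^{-s/d}$ for all $s<2d$.

The logistic, Gompertz, arctangent and hyperbolic tangent sigmoidal functions of [2, Section 6] belong to every $\Sigma_\kappa$. For them, Theorems 4.1 and 5.1 hold for all $s>0$, although their kernels $\sigma(-|x|)$ are not differentiable at the origin.

**Remark 7.1.** Some hypothesis on $\sigma$ is necessary for (1.2), since for the unit step these sums vanish almost everywhere. We do not know whether (T1) and (T2) can be dropped from the definition of $\Sigma_1$. We have also not determined the exact order at $s=\kappa d$, or removed the logarithmic gap in Theorem 6.1(iii). The lower bounds concern the functions $\sigma_\kappa$, and so show sharpness for each class of sigmoidal functions as a whole. They do not exclude faster approximation with specially designed profiles; compare [10].
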